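\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\mathrm{dist}}

\title{Iterative Proportional Markovian Fitting Builds\\ the Schr\"odinger Bridge of Its Starting Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Proportional Markovian Fitting (IPMF) is the forward--backward iteration behind diffusion and adversarial Schr\"odinger Bridge solvers. Its convergence theorems say that the starting coupling is forgotten, yet in experiments the starting coupling governs the output. We identify what IPMF computes before it forgets. As the volatility $\eps$ tends to zero, discrete-time IPMF becomes Sinkhorn's algorithm \emph{with the starting coupling as the prior} if and only if the straight paths of that coupling do not cross at the grid times. For data on manifolds of dimensions $m_0,m_1$ in generic position in $\R^D$, this limit holds for every absolutely continuous start when $m_0+m_1\le D-2$ and for none when $m_0+m_1\ge D+1$, in both discrete and continuous time. In discrete time we also prove a dimension-free non-asymptotic bound. On incoherent supports, IPMF approaches the Schr\"odinger Bridge of its starting coupling at a geometric rate that does not depend on $\eps$, and stays there for any $o(1/\eps)$ number of iterations. The order $1/\eps$ is sharp.
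\end{abstract}

\section{Introduction}

Schr\"odinger Bridge (SB) solvers learn to translate one distribution into another from unpaired samples. The translation should reproduce the target distribution and keep each output close to its input. Two iterations divide this work. \textbf{Iterative Proportional Fitting} (IPF), or Sinkhorn's algorithm, starts from the Wiener prior and corrects the marginals \cite{dsb}. \textbf{Iterative Markovian Fitting} (IMF) starts from the correct marginals and improves the coupling \cite{dsbm,peluchetti,asbm}.

Kholkin et al.\ \cite{ipmf} observed that the forward--backward form of IMF used in practice interleaves the two, and named it \textbf{Iterative Proportional Markovian Fitting} (IPMF). It can be started from any coupling $q^0$. They proved that it converges to the SB for bounded supports, and exponentially fast for Gaussians in several regimes.

Their experiments, however, depend strongly on $q^0$. On CelebA, after twenty IPMF steps, the mean squared input--output distance is $0.16$--$0.17$ from an IMF-type start and $0.04$--$0.09$ from SDEdit starts \cite[Table~2]{ipmf}. They therefore propose to tune the start. A theorem about a unique limit cannot say what is being tuned. We ask \emph{which problem IPMF solves before it forgets its start, and for how long}.

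On low-dimensional data with small volatility, the answer is that the start takes the place of the Wiener prior. Even with exact projections, IPMF computes
\begin{equation}\label{eq:qbar}
\bar q=\operatorname*{arg\,min}_{q\in\Pi(p_0,p_1)}\KL(q\,\|\,q^0).
\end{equation}
\textbf{Our contributions}:
\begin{enumerate}
\item \textbf{Theory I.} We determine when the small-noise limit of IPMF is IPF with prior $q^0$. In discrete time the condition is necessary and sufficient. For manifold data in generic position it becomes a threshold in the sum of the dimensions, which also holds in continuous time (\S\ref{sec:limit}).
\item \textbf{Theory II.} For arbitrary marginals, we bound the distance from discrete-time IPMF to $\bar q$ in terms of the residuals of its regression problems. On incoherent supports this gives a plateau whose length has order $1/\eps$ (\S\ref{sec:plateau}).
\item \textbf{Illustrations.} We show that this order is sharp, identify the output for starts used in practice, and draw a consequence for bidirectional rectified flows (\S\ref{sec:ill}).
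\end{enumerate}

\noindent\textbf{Notations.} The distributions $p_0,p_1$ have finite second moments and are carried by closed sets $S_0,S_1\subset\R^D$. They need not have densities. A measure $q$ on $S_0\times S_1$ has marginals $q_0,q_1$, and $gq$ is the measure with density $g$ with respect to $q$. For a pair $\zeta=(x,y)$ put $L_t(\zeta)=(1-t)x+ty$ and $V(\zeta)=y-x$. We write $\|\mu\|_\TV$ for the total mass of $|\mu|$, $\He(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2}$ for the Hellinger distance of finite measures, and $\|g\|_\BL=\sup|g|+\Lip(g)$. Constants $C$ may change from line to line.

\section{Background}

\subsection{Schr\"odinger Bridge (SB) Problem}
The static SB for a prior coupling is its KL projection onto the set $\Pi(p_0,p_1)$ of couplings of $p_0$ and $p_1$, as in \eqref{eq:qbar}. For the Wiener prior with volatility $\eps$, the form that also covers singular marginals is
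\[
q^*_\eps=\operatorname*{arg\,min}_{q\in\Pi(p_0,p_1)}\int\frac{|x-y|^2}{2\eps}\,dq+\KL(q\,\|\,p_0\otimes p_1).
\]

\subsection{Iterative Proportional Fitting (IPF)}
Call a probability measure $q$ \emph{admissible} if $q_i$ and $p_i$ have the same null sets for $i=0,1$. The IPF projections are $\proj_i\,q=(dp_i/dq_i)\,q$. They are equivalent to $q$, hence admissible. Set $i_n=1$ for even $n$ and $i_n=0$ for odd $n$. IPF with prior $q^0$ is
\[
s^0=q^0,\qquad s^{n+1}=\proj_{i_n}s^n .
\]

\subsection{Iterative Markovian Fitting (IMF)}
The reciprocal projection of $q$ is the process $Z_t=L_t(X,Y)+\sqrt\eps B_t$, where $(X,Y)\sim q$ and $B$ is an independent standard Brownian bridge. Let $M$ be its Markovian projection, and let $F_\eps q$ be the law of $(M_0,M_1)$.

In \emph{discrete time} we fix $0=t_0<t_1<\dots<t_{N+1}=1$ with $N\ge1$. Then $M$ is the Markov chain for which each $(M_{t_j},M_{t_{j+1}})$ has the law of $(Z_{t_j},Z_{t_{j+1}})$ \cite{asbm}.

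In \emph{continuous time}, which we consider only for compact $S_0,S_1$, it is the diffusion
\begin{equation}\label{eq:sde}
dM_t=b_t(M_t)\,dt+\sqrt\eps\,dW_t,\quad M_0\sim q_0,\qquad
b_t(z)=\E\Big[\frac{Y-z}{1-t}\,\Big|\,Z_t=z\Big]=\E\Big[V-\frac{z-L_t}{1-t}\,\Big|\,Z_t=z\Big].
\end{equation}
The drift is smooth for $0<t<1$, and $\E[Y|Z_t=z]$ is bounded, so the equation is weakly well posed from every starting point. We use two standard facts \cite{gyongy,dsbm,peluchetti}: $M_t$ has the law of $Z_t$ for all $t$, and the time reversal of $M$ is the Markovian projection of the time reversal of $Z$.

In both settings $F_\eps q$ has the same marginals as $q$. IMF iterates $F_\eps$.

\subsection{Iterative Proportional Markovian Fitting (IPMF)}
From an admissible start $q^0$ that does not depend on $\eps$, IPMF produces the couplings
\[
q^{n+1}=\proj_{i_n}F_\eps q^n .
\]
Our $q^n$ is $q^{2n}(x_0,x_1)$ in \cite{ipmf}, so two of our iterations make one IPMF step.

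\section{IPMF Is IPF on the Starting Coupling}

\S\ref{sec:limit} identifies the small-noise limit of IPMF, and \S\ref{sec:plateau} shows how long that description is valid. The proofs are in Appendix~\ref{app:proofs}.

\subsection{The Small-Noise Limit}\label{sec:limit}
A coupling $q$ is \emph{non-crossing at time $t$} if $(X,Y)\sim q$ is a.s.\ a measurable function of $L_t(X,Y)$. Otherwise it \emph{crosses} at $t$. For $\kappa<1$, call $(x,y)\in S_0\times S_1$ \emph{$\kappa$-good} if
\begin{equation}\label{eq:good}
|\langle x'-x,\,y'-y\rangle|\le\kappa\,|x'-x|\,|y'-y|\qquad\text{for all }(x',y')\in S_0\times S_1 .
\end{equation}
This implies
\begin{equation}\label{eq:bilip}
|L_t(x',y')-L_t(x,y)|^2\ge(1-\kappa)\big((1-t)^2|x'-x|^2+t^2|y'-y|^2\big).
\end{equation}
A pair is \emph{transversal} if, for some $\kappa<1$, it has a neighbourhood in $S_0\times S_1$ consisting of $\kappa$-good pairs. We speak of \emph{manifold data} if each $S_i$ is a compact $C^1$ submanifold of dimension $m_i$, possibly with boundary, and $p_i$ is absolutely continuous with respect to its volume.

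\begin{theorem}[Small-noise limit of IPMF]\label{thm:limit}
Let $S_0,S_1$ be compact and let $q^0$ be admissible. Consider the property
\begin{equation}\label{eq:star}
q^n\to s^n\ \text{ weakly as }\eps\to0,\quad\text{for every }n. \tag{$\star$}
\end{equation}
\begin{enumerate}
\item[(a)] In discrete time, \eqref{eq:star} holds if and only if $q^0$ is non-crossing at $t_1,\dots,t_N$.
\item[(b)] In continuous time, \eqref{eq:star} holds for manifold data if $q^0$-almost every pair is transversal. It fails if $q^0$ crosses at a set of times of positive measure.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
An IPF projection divides by a marginal density, so it is not weakly continuous. It is therefore not enough to know that $F_\eps$ moves the coupling little in the weak sense. We use test functions that are Lipschitz in one variable and only measurable in the other. In continuous time, the danger is that $M_1$ depends on microscopic details of $M_0$. A multiscale argument shows that $M_1$ is essentially decided by a time of order $\eps$. A blow-up of the manifold at that scale then rules out such dependence.
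\end{proof}

\begin{corollary}[Dimension threshold]\label{cor:dim}
Take manifold data and rotate $S_1$ and $p_1$ by $U\in O(D)$. For Haar-almost every $U$, the following holds for all admissible $q^0\ll p_0\otimes p_1$, on every grid and in continuous time. If $m_0+m_1\le D-2$, then \eqref{eq:star} holds. If $m_0+m_1\ge D+1$, then \eqref{eq:star} fails.
\end{corollary}

\subsection{Non-Asymptotic Analysis}\label{sec:plateau}
Call the start \emph{regular} if $q^0_0=p_0$ and $q^0=e^{-c}\,p_0\otimes p_1$ with $c$ bounded and Lipschitz on $S_0\times S_1$. Then $\bar q$ in \eqref{eq:qbar} is the entropic transport plan for the cost $c$. In discrete time, define the \emph{residual} of a coupling by
\[
\sigma(q)=\sum_{j=1}^N\Big(2\,\E\big|(X,Y)-\E[(X,Y)\,|\,Z_{t_j}]\big|^2\Big)^{1/2}.
\]
It is built from the optimal losses for predicting the endpoints from the bridge. Let $\dist(q,q')=\sup_\varphi\int\varphi\,d(q-q')$, where $\varphi$ ranges over the $1$-Lipschitz functions on $S_0\times S_1$ with $|\varphi|\le1$ and
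\begin{equation}\label{eq:mixed}
|\varphi(x,y)-\varphi(x,y')-\varphi(x',y)+\varphi(x',y')|\le|x-x'|\,|y-y'| .
\end{equation}
This class contains a multiple of every $C_c^2$ function, so convergence in $\dist$ implies weak convergence.

\medskip\noindent\textbf{Main result.} The next theorem assumes no smoothness, convexity or compactness of the marginals.

\begin{theorem}[IPMF solves the SB problem for its start]\label{thm:main}
Run discrete-time IPMF from a regular start, and let $\sigma\in(0,\frac12]$ be an upper bound for all $\sigma(q^n)$. There are $C<\infty$ and $\theta<1$, depending only on $\|c\|_\BL$, such that for all $n\ge0$ and $i=0,1$,
\[
\He(q^n_i,p_i)\le C(\theta^n+\sigma),\qquad
\dist(q^n,\bar q)\le C\Big(\theta^n+\sigma\log\frac1\sigma+\sigma\sqrt n\Big).
\]
\end{theorem}

\begin{proof}[Proof idea]
IPMF first tracks IPF, with an error that grows only linearly in $n$. After $O(\log\frac1\sigma)$ iterations the marginal error is $O(\sigma)$. Each projection can still move the coupling by $O(\sigma)$, which by itself would give a plateau of length $1/\sigma$. Two cancellations extend it to $1/\sigma^2$. An IMF step is a sequence of exchangeable resamplings, so its first-order effect vanishes. Two successive IPF projections undo each other up to a relative entropy, and these entropies telescope.
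\end{proof}

The residual is small for low-dimensional data. Following \cite{hegde}, call two sets \emph{$\kappa$-incoherent} if \eqref{eq:good} holds for all their pairs. Let $\Sigma_0,\Sigma_1$ be their sets of unit secants $(z-z')/|z-z'|$. Define their \emph{secant dimension} by
\[
d=\E(\omega_0^2+\omega_1^2),\qquad \omega_i=\sup_{e\in\Sigma_i}\langle G,e\rangle,\quad G\sim\mathcal N(0,I_D).
\]
Always $d\le2D$. If each set lies in a union of $K$ affine subspaces of dimension $m\ge1$, Gaussian concentration and a union bound give $d=O(m+\log K)$.

\begin{proposition}[Residual bound]\label{prop:geo}
Suppose each $S_i$ lies within distance $\delta\ge0$ of a closed set $\bar S_i$, and that $\bar S_0,\bar S_1$ are $\kappa$-incoherent with secant dimension $d$. Then every $q$ on $S_0\times S_1$ with finite second moments satisfies
\[
\sigma(q)\le C\,\frac{\sqrt{\eps d}+\delta}{1-\kappa},
\]
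where $C$ depends only on the grid. For any two sets of secant dimension $d$, if one is rotated by a Haar-distributed $U$, the best constant in \eqref{eq:good} satisfies $\E\,\kappa\le\sqrt{6d/D}$.
\end{proposition}

\begin{corollary}[The plateau]\label{cor:plateau}
Let $S_i=\operatorname{supp}p_i$ be $\kappa$-incoherent, and run discrete-time IPMF from a regular start. If $\eps\to0$, $n\to\infty$ and $n\eps\to0$, then $q^n\to\bar q$ weakly. If the supports are compact and $S_0-S_0$ is not orthogonal to $S_1-S_1$, then $\bar q$ is not a limit point of $q^*_\eps$.
\end{corollary}

If the start already has the correct marginals, then $\bar q=q^0$. In this case we need no regularity, and we also obtain a rate in continuous time.

\begin{theorem}[Starts with correct marginals]\label{thm:speed}
Let $S_0,S_1$ be compact and $\kappa$-incoherent, let $q^0\in\Pi(p_0,p_1)$, and let $\eps\le\frac12$. In discrete time, $\dist(q^n,q^0)\le Cn\eps d/(1-\kappa)^2$, with $C$ depending only on the grid. In continuous time,
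\[
\Big|\int f(x)g(y)\,d(q^n-q^0)\Big|\le C\,\|f\|_\BL\|g\|_\BL\;n\eps\log\frac1\eps ,
\]
with $C$ depending only on $D$, $\kappa$ and the diameter of $S_0\cup S_1$.
\end{theorem}

\noindent\textbf{Related works and our novelty.} The closest work is \cite{ipmf}, which fixes $\eps$ and lets $n\to\infty$. Exponential rates for IMF are known for (weakly) log-concave marginals at large noise \cite{silveri} and on finite state spaces \cite{sokolov}. In all these results the start affects only the speed of convergence.

For $\eps>0$, the SB is the only coupling with given marginals that $F_\eps$ preserves \cite{augbm}. For $\eps=0$, straight couplings are fixed points of rectified flow \cite{liu}. Reu et al.\ \cite{reu} show that noiseless training can memorize finitely many pairs. Hertrich et al.\ \cite{hertrich} give non-optimal fixed points, and note that these suggest slow convergence of IMF at small noise. So the idea that non-crossing paths stall the Markovian projection is known. Small-noise limits of IPF alone are studied in \cite{berman,wang}.

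What we add is the dynamics that remains when the Markovian projection stalls, the variational problem that this dynamics solves, the dimension threshold, and the sharp duration. The marginals move by an amount of order one, and $\bar q$ is in general neither the start nor the SB. The results cover all regular starts on all incoherent supports, rather than particular counterexamples.

\section{Illustrations}\label{sec:ill}

\subsection{Gaussians on Two Lines: The Order $1/\eps$ Is Sharp}
Let $e_0,e_1$ be unit vectors with $\langle e_0,e_1\rangle=\kappa\in(0,1)$, and let $p_i$ be the standard Gaussian on the line $\R e_i$. Take $N=1$, $t_1=\frac12$ and $q^0=\bar q=p_0\otimes p_1$. Corollary~\ref{cor:plateau} applies. Each $q^n$ is the law of $(\xi_0e_0,\xi_1e_1)$ for standard jointly Gaussian $\xi_0,\xi_1$ with some correlation $\rho_n$. Given $Z_{1/2}$, their precision matrix has diagonal entries $P$ and off-diagonal entries $Q$, where
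\[
P=\frac1\eps+\frac1{1-\rho_n^2},\qquad Q=\frac\kappa\eps-\frac{\rho_n}{1-\rho_n^2}.
\]
The Markovian projection removes the conditional covariance. Hence
\[
\rho_{n+1}=\rho_n+\frac{Q}{P^2-Q^2}=\rho_n+\frac{\eps\kappa}{1-\kappa^2}+O(\eps^2),
\]
uniformly for $\rho_n$ in compact subsets of $(-1,1)$. Thus $\rho_{\lfloor u/\eps\rfloor}\to u\kappa/(1-\kappa^2)>0$ for $0<u<(1-\kappa^2)/\kappa$. The condition $n\eps\to0$ cannot be weakened.

\subsection{Starting Couplings}
Let the supports be compact and incoherent.

\textbf{Independent and mini-batch OT starts} have the correct marginals. By Theorem~\ref{thm:speed}, IPMF returns them asymptotically unchanged throughout the plateau.

\textbf{SDEdit} \cite{sdedit} with an exact model of $p_1$ draws $z\sim\mathcal N(\alpha x,\tau^2I_D)$ and then draws $y$ from the posterior of $p_1$ given $z$. If $\gamma$ is the density of $\mathcal N(0,\tau^2I_D)$, this start has
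\[
e^{-c(x,y)}=\int\frac{\gamma(z-\alpha x)\,\gamma(z-\alpha y)}{\int\gamma(z-\alpha y')\,p_1(dy')}\,dz .
\]
This function is smooth and positive, so the start is regular. On the plateau, discrete-time IPMF returns the SB whose prior is the SDEdit sampler.

\textbf{Gibbs starts} $q^0(dy|x)\propto e^{-\lambda|x-y|^2/2}p_1(dy)$, $\lambda>0$, give $\bar q=q^*_{1/\lambda}$. The effective volatility of the output is then set by the start, not by the $\eps$ used in the algorithm.

\subsection{Bidirectional Rectified Flows}
Kholkin et al.\ suggest that forward--backward alternation could repair the marginals of rectified flows. In the small-noise limit this depends on the start. Let the supports be compact, and let $q^0=(\mathrm{id},T)_\#p_0$ be admissible and non-crossing on the grid, with $T$ injective. Then $s^2=s^0$. By Theorem~\ref{thm:limit}(a), any fixed number of steps reproduces the marginal $T_\#p_0$ as $\eps\to0$, even if it is wrong. From a regular start on incoherent supports, Theorem~\ref{thm:main} instead reduces the marginal error to $O(\sqrt\eps)$ at a rate independent of $\eps$.

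\appendix

\section{Discussion}
\textbf{Potential impact.} In the regime studied here, choosing a start amounts to choosing the transport cost $c=-\log\frac{dq^0}{d(p_0\otimes p_1)}$. Matched marginals and nearly stationary iterates do not show that a solver has found the SB for the Wiener prior.

\textbf{Limitations.} All projections are exact. For starts with a wrong marginal, the length of the plateau is proved only in discrete time, and the constants deteriorate quickly as $\|c\|_\infty$ grows. Inadmissible starts, such as the identity coupling between different supports, are not covered. Corollary~\ref{cor:dim} leaves out $m_0+m_1\in\{D-1,D\}$. Incoherence fails when two domains share a direction of variation, and we do not claim that it holds for any particular image dataset.

\section{Theoretical Analysis}\label{app:proofs}
The steps are as follows. \textbf{1)} \S\ref{app:disc} studies one discrete IMF step. \textbf{2)} \S\ref{app:ipf} studies IPF from a regular start. \textbf{3)} \S\ref{app:main} proves Theorem~\ref{thm:main}. \textbf{4)} \S\ref{app:cont} studies one continuous IMF step. \textbf{5)} \S\ref{app:limit} and \S\ref{app:speed} prove Theorems~\ref{thm:limit} and~\ref{thm:speed}. \textbf{6)} \S\ref{app:geo} proves the geometric statements.

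\subsection{Discrete IMF step analysis}\label{app:disc}
Let $\mu$ be a finite signed measure with $|\mu|_i\ll p_i$, and let $r\in\{2,\infty\}$. Define $\|\mu\|_{(r)}=\sup_\varphi\int\varphi\,d\mu$ over bounded Borel functions $\varphi$ of two kinds. For the first kind, $x\mapsto\|\varphi(x,\cdot)\|_\BL$ has norm at most $1$ in $L^r(p_0)$. For the second kind, $y\mapsto\|\varphi(\cdot,y)\|_\BL$ has norm at most $1$ in $L^r(p_1)$. If $g$ depends on only one of the two variables, then directly from the definition,
\begin{equation}\label{eq:norms}
\|g\mu\|_{(r)}\le\|g\|_\BL\|\mu\|_{(r)},\qquad
\|\mu_i\|_\TV\le\|\mu\|_{(\infty)}\le\|\mu\|_\TV,\qquad
\Big\|\frac{d\mu_i}{dp_i}\Big\|_{L^2(p_i)}\le\|\mu\|_{(2)} .
\end{equation}
Convergence in $\|\cdot\|_{(\infty)}$ implies weak convergence.

\begin{lemma}[An IMF step is a sequence of resamplings]\label{lem:resample}
In discrete time, every admissible $q$ with finite second moments satisfies
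\[
\|F_\eps q-q\|_{(\infty)}\le\sigma(q),\qquad \dist(F_\eps q,q)\le\sigma(q)^2 .
\]
If $q_i\le Ap_i$ for $i=0,1$, then also $\|F_\eps q-q\|_{(2)}\le\sqrt A\,\sigma(q)$.
\end{lemma}

\begin{proof}
Draw $\zeta^0=(X^0,Y^0)\sim q$ and set $M_0=X^0$. For $j=1,\dots,N$, first draw $M_{t_j}$ from the Brownian bridge with volatility $\eps$ that runs from $M_{t_{j-1}}$ at time $t_{j-1}$ to $Y^{j-1}$ at time $1$. Then draw a fresh $\zeta^j=(X^j,Y^j)$ from the law of $(X,Y)$ given $Z_{t_j}=M_{t_j}$. Finally set $M_1=Y^N$.

By induction, $(\zeta^{j-1},M_{t_{j-1}},M_{t_j})$ has the law of $((X,Y),Z_{t_{j-1}},Z_{t_j})$. The chain $M$ is Markov, so $(X^0,Y^N)\sim F_\eps q$. Each $\zeta^j$ has law $q$, and $\zeta^{j-1},\zeta^j$ are i.i.d.\ given $M_{t_j}$. Hence the numbers $\sigma_j=\|\zeta^j-\zeta^{j-1}\|_{L^2}$ sum to $\sigma(q)$.

For $\varphi$ of the first kind,
\[
\big|\E[\varphi(X^0,Y^N)-\varphi(X^0,Y^0)]\big|\le\E\big[\|\varphi(X^0,\cdot)\|_\BL\,|Y^N-Y^0|\big].
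\]
For the second kind, compare $(X^0,Y^N)$ with $(X^N,Y^N)$. Cauchy--Schwarz gives both norm bounds.

Now let $\varphi$ satisfy \eqref{eq:mixed}, and write
\[
\int\varphi\,d(F_\eps q-q)=\sum_{j=1}^N\E[\varphi(X^0,Y^j)-\varphi(X^0,Y^{j-1})].
\]
Replacing $X^0$ by $X^{j-1}$ changes the $j$-th term by at most $\sigma_j\sum_{l<j}\sigma_l$. By exchangeability, the new term equals
\[
\tfrac12\E\big[\varphi(X^{j-1},Y^j)+\varphi(X^j,Y^{j-1})-\varphi(\zeta^{j-1})-\varphi(\zeta^j)\big],
\]
which is at most $\sigma_j^2$ in absolute value. The total is at most $\sigma(q)^2$.
\end{proof}

\subsection{IPF step analysis}\label{app:ipf}
In this subsection and the next, the start is regular and constants depend only on $\|c\|_\BL$. Write
\[
s^{n+1}=w_n\,s^n,\qquad a^n=F_\eps q^n,\qquad q^{n+1}=v_n\,a^n,
\]
where $w_n=dp_{i_n}/ds^n_{i_n}$ and $v_n=dp_{i_n}/dq^n_{i_n}$. We describe each step for even $n$; odd $n$ is symmetric. For even $n$ we have $s^n_0=a^n_0=p_0$, and so
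\begin{equation}\label{eq:weights}
\frac1{w_{n+1}(x)}=\int w_n(y)\,s^n(dy|x),\qquad \frac1{v_{n+1}(x)}=\int v_n(y)\,a^n(dy|x).
\end{equation}
Let $A=e^{\|c\|_\infty}$. By \eqref{eq:weights} and induction, all $v_n$ and $w_n$ take values in $[1/A,A]$. So do the densities of all marginals of $q^n,a^n,s^n$ with respect to the $p_i$. The next lemma is the classical linear convergence of IPF for a bounded cost, in the norm that we need.

\begin{lemma}\label{lem:ipf}
There is $\theta\in[\frac12,1)$ such that $\delta_n:=\|w_n-1\|_\BL\le C\theta^n$ and $\|s^n-\bar q\|_\TV\le C\theta^n$.
\end{lemma}

\begin{proof}
We have $s^n(dy|x)\propto e^{-c(x,y)}\nu_n(dy)$ for a measure $\nu_n$ that does not depend on $x$. With $\alpha=A^{-4}$, this gives
\[
s^n(\cdot|x)\ge\alpha\,s^n_1,\qquad\|s^n(\cdot|x)-s^n(\cdot|x')\|_\TV\le4\Lip(c)\,|x-x'| .
\]
Put $A_n=\max(\sup w_n,\sup 1/w_n)$. Since $\int w_n\,ds^n_1=1$, the first bound and \eqref{eq:weights} give
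\[
\alpha+(1-\alpha)/A_n\le1/w_{n+1}\le\alpha+(1-\alpha)A_n .
\]
By convexity of $z\mapsto1/z$, it follows that $A_{n+1}-1\le(1-\alpha)(A_n-1)$. The second bound gives $\Lip(w_{n+1})\le C\sup|w_n-1|$, and clearly $\Lip(w_0)\le C$. This proves the first claim with $\theta=\max(\frac12,1-\alpha)$.

Consequently $\sum_n\log w_n$ converges uniformly at rate $\theta^n$. So $s^n$ converges at that rate to a measure $s^\infty=e^{f(x)+g(y)}q^0\in\Pi(p_0,p_1)$ with $f,g$ bounded. On $\Pi(p_0,p_1)$, the functionals $\KL(\cdot\|q^0)$ and $\KL(\cdot\|s^\infty)$ differ by a constant. Hence $s^\infty=\bar q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{Tracking IPF.} Put $e_n=\|q^n-s^n\|_{(2)}$ and $h_n=\He(q^n_{i_n},s^n_{i_n})$, so that $e_0=h_0=0$. By Lemma~\ref{lem:resample}, $\|a^n-s^n\|_{(2)}\le e_n+\sqrt A\sigma$. We have
\[
q^{n+1}-s^{n+1}=(v_n-w_n)\,a^n+w_n\,(a^n-s^n).
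\]
Cauchy--Schwarz and the bounds on the marginal densities give
\[
\|(v_n-w_n)a^n\|_{(2)}\le\sqrt A\,\|v_n-w_n\|_{L^2(a^n)}\le C_1h_n
\]
for a constant $C_1\ge1$. By \eqref{eq:norms},
\begin{equation}\label{eq:e}
e_{n+1}\le(1+\delta_n)(e_n+\sqrt A\sigma)+C_1h_n .
\end{equation}
Next, for even $n$,
\[
h_{n+1}\le\He\big((v_na^n)_0,(w_na^n)_0\big)+\He\big((w_na^n)_0,(w_ns^n)_0\big).
\]
Passing to a marginal does not increase $\He$, and $v_na^n_1=p_1=w_ns^n_1$. So the first term is at most
\[
\He(v_na^n,w_na^n)=\He(w_ns^n_1,w_na^n_1)\le(1+\delta_n)h_n .
\]
Since $a^n_0=s^n_0$, the two measures in the second term differ by $\big((w_n-1)(a^n-s^n)\big)_0$. One of them has density at least $1/A$ with respect to $p_0$. Hence \eqref{eq:norms} gives
\begin{equation}\label{eq:h}
h_{n+1}\le(1+\delta_n)h_n+\sqrt A\,\delta_n\,(e_n+\sqrt A\sigma).
\end{equation}
Let $\Gamma_n=\max\{\sqrt A\sigma+C_1h_n,\ e_n/(n+1)\}$. By \eqref{eq:e} and \eqref{eq:h}, $\Gamma_{n+1}\le(1+C(n+2)\delta_n)\Gamma_n$. Since $\Gamma_0=\sqrt A\sigma$ and $\sum_n(n+2)\delta_n\le C$, we obtain
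\begin{equation}\label{eq:track}
h_n\le C\sigma,\qquad e_n\le C(n+1)\sigma\qquad\text{for all }n .
\end{equation}
With Lemma~\ref{lem:ipf}, this proves the bound on the marginals.

Let $n_0\le C\log(1/\sigma)$ be the least even integer with $\theta^{n_0}\le\sigma$. Since $\dist(q^n,s^n)\le2e_n$, the bound on $\dist(q^n,\bar q)$ follows for $n\le n_0$. For $n\ge n_0$, the marginal bound and $1/A\le v_n\le A$ give
\begin{equation}\label{eq:small}
\|v_n-1\|_{L^2(p_{i_n})}\le C\sigma,\qquad K_n:=\KL(q^n_1\|p_1)\le C\sigma^2 .
\end{equation}

\textbf{The plateau.} For even $n\ge n_0$, use $q^{n+1}=v_na^n$ and $q^{n+2}=v_{n+1}a^{n+1}$ to write
\[
q^{n+2}-q^n=(a^n-q^n)+(a^{n+1}-q^{n+1})+(v_{n+1}-1)(a^{n+1}-q^{n+1})+(v_{n+1}v_na^n-a^n).
\]
Integrate a test function $\varphi$ from the definition of $\dist$. By Lemma~\ref{lem:resample}, the first two terms contribute at most $\sigma^2$ each. For the third, note that $\varphi(x,y)(v_{n+1}(x)-1)$ has $\BL$ norm in $y$ at most $2|v_{n+1}(x)-1|$. By \eqref{eq:small} and Lemma~\ref{lem:resample}, this term contributes at most $C\sigma^2$.

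In the fourth term, $v_{n+1}v_na^n=\proj_0\,q^{n+1}$ is a probability measure. The marginals of $a^n$ are $p_0$ and $q^n_1$, so
\[
\KL(a^n\,\|\,v_{n+1}v_na^n)=K_n-\KL(p_0\|q_0^{n+1}).
\]
Since $a^{n+1}_1=p_1$, data processing gives, as it does for IPF \cite{nutz},
\[
K_{n+2}\le\KL(v_{n+1}a^{n+1}\|a^{n+1})=\KL(p_0\|q_0^{n+1}).
\]
By Pinsker's inequality we conclude that
\[
\dist(q^{n+2},q^n)\le C\sigma^2+\sqrt{2(K_n-K_{n+2})}.
\]
Sum this over $k$ double steps and apply Cauchy--Schwarz:
\[
\dist(q^{n_0+2k},q^{n_0})\le Ck\sigma^2+\sqrt{2kK_{n_0}}\le C(k\sigma^2+\sigma\sqrt k).
\]
One further iteration costs at most $\sigma^2+\|(v_n-1)a^n\|_\TV\le C\sigma$, which covers odd indices. If $n\sigma^2\le1$, then $n\sigma^2\le\sigma\sqrt n$ and the theorem follows. If $n\sigma^2>1$, it follows from $\dist\le2$.
\end{proof}

\subsection{Continuous IMF step analysis}\label{app:cont}
Let $S_0,S_1$ be compact, let $\eps\le1$, and let $M$ solve \eqref{eq:sde} for some coupling. An \emph{anchor} at time $t\in(0,1)$ is a pair $\zeta_t=(x_t,y_t)$ drawn, with fresh randomness, from the law of $(X,Y)$ given $Z_t=M_t$. Since $M_t$ has the law of $Z_t$, the anchor has the law of $(X,Y)$, and
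\begin{equation}\label{eq:anchor}
M_t-L_t(\zeta_t)\sim\mathcal N(0,\eps t(1-t)I_D).
\end{equation}
By \eqref{eq:sde}, $\|b_t(M_t)\|_{L^2}\le C+\sqrt{D\eps/(1-t)}$. Integrating this and using \eqref{eq:anchor} gives
\begin{equation}\label{eq:ends}
\|x_t-M_0\|_{L^2}+\|y_{1-t}-M_1\|_{L^2}\le C(t+\sqrt{\eps t}),\qquad t\le\tfrac12 .
\end{equation}

\begin{lemma}[Anchors move little on a dyadic interval]\label{lem:dyadic}
Let $\tau\le\frac14$ and $t,t'\in[\tau,2\tau]$, in either order. There is a random variable $R$ with $\|R\|_{L^2}\le C(\kappa,D)\sqrt{\eps\tau}$ such that, on the event that $\zeta_t$ is $\kappa$-good,
\[
|x_{t'}-x_t|\le R,\qquad|y_{t'}-y_t|\le R/\tau .
\]
For $t,t'\in[1-2\tau,1-\tau]$, the same holds with $x$ and $y$ exchanged.
\end{lemma}

\begin{proof}
Let $I$ be the interval between $t$ and $t'$. For $u\in I$ put $\Delta_u=|M_u-L_u(\zeta_t)|$, and let $\nu_u$ be the value at $z=M_u$ of $\E[\,|Z_u-L_u|\mid Z_u=z]$. Then $\|\nu_u\|_{L^2}\le\sqrt{2D\eps\tau}$. If $\zeta_t$ is $\kappa$-good, \eqref{eq:bilip} gives, for every $\zeta\in S_0\times S_1$,
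\[
|V(\zeta)-V(\zeta_t)|\le\frac C\tau\big(\Delta_u+|M_u-L_u(\zeta)|\big).
\]
Averaging over the conditional law in \eqref{eq:sde} yields $|b_u(M_u)-V(\zeta_t)|\le\frac C\tau(\Delta_u+\nu_u)$. Now $\frac d{du}L_u(\zeta_t)=V(\zeta_t)$ and $|I|\le\tau$. Gronwall's inequality applies path by path, in either direction of time, and gives
\[
\Delta_{t'}\le C\Big(\Delta_t+\frac1\tau\int_I\nu_u\,du+\sqrt\eps\,\sup_{u\in I}|W_u-W_t|\Big).
\]
Add $|M_{t'}-L_{t'}(\zeta_{t'})|$ to the right side. The result has $L^2$ norm at most $C\sqrt{\eps\tau}$, and on the event in question it bounds $|L_{t'}(\zeta_{t'})-L_{t'}(\zeta_t)|$. A second use of \eqref{eq:bilip} finishes the proof.
\end{proof}

\begin{lemma}[Strong convergence of the continuous IMF step]\label{lem:strong}
Take manifold data. Let $q$ and $q^\eps$ be admissible, suppose that $q$-almost every pair is transversal, and suppose that $\|q^\eps-q\|_{(\infty)}\to0$ as $\eps\to0$. Then $\|F_\eps q^\eps-q\|_{(\infty)}\to0$.
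\end{lemma}

\begin{proof}
Let $M$ be the diffusion \eqref{eq:sde} for $q^\eps$.

\textbf{Step 1: the endpoint is decided at times of order $\eps$.} For $T$ a power of two, put
\[
\hat Y_T=M_0+\frac{M_{T^2\eps}-M_0}{T^2\eps}.
\]
We claim that
\begin{equation}\label{eq:decide}
F_\eps q^\eps\to q\ \text{ weakly},\qquad\lim_{T\to\infty}\limsup_{\eps\to0}\E\min\{1,|\hat Y_T-M_1|\}=0 .
\end{equation}
Fix $\alpha>0$ and a compact set $K$ of transversal pairs with $q(K)>1-\alpha$. There are $\kappa<1$ and $\varrho>0$ such that all pairs within distance $2\varrho$ of $K$ are $\kappa$-good. Place anchors at the times $2^jT\eps<\frac12$ with $j\ge0$, at $\frac12$, and at the mirror images of these times. The anchor $\zeta_{1/2}$ has law $q^\eps$. So for small $\eps$ it lies within distance $\varrho$ of $K$ with probability at least $1-\alpha$.

Apply Lemma~\ref{lem:dyadic} to each pair of consecutive times, moving away from $\frac12$. Let $\Lambda$ be the sum of the resulting variables $2R/\tau$. Summing a geometric series gives $\E\Lambda\le CT^{-1/2}$. Let $\mathcal G$ be the event that $\zeta_{1/2}$ is within $\varrho$ of $K$ and $\Lambda<\varrho$. Its probability is at least $1-\alpha-C/(\varrho\sqrt T)$. On $\mathcal G$, by induction, all anchors are $\kappa$-good and within distance $\Lambda$ of one another.

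By \eqref{eq:ends}, $x_{T\eps}-M_0$ and $y_{1-T\eps}-M_1$ have $L^2$ norm at most $CT\eps$. Let $\eps\to0$, then $T\to\infty$, then $\alpha\to0$. We see that $(M_0,M_1)-\zeta_{1/2}\to0$ in probability, which is the first claim.

For the second claim, take the anchor time $t=T^2\eps$ and write
\[
\hat Y_T-y_t=\frac{M_t-L_t(\zeta_t)+(1-t)(x_t-M_0)}{t}.
\]
On $\mathcal G$, $|x_t-x_{T\eps}|$ is at most the sum of the variables $R$ between $T\eps$ and $t$. That sum has mean at most $C\sqrt{\eps t}=CT\eps$. With \eqref{eq:anchor} and \eqref{eq:ends}, we get $\E[|\hat Y_T-y_t|\mathbf 1_{\mathcal G}]\le C/T$. Also $|y_t-M_1|\le\Lambda+|y_{1-T\eps}-M_1|$ on $\mathcal G$. This proves \eqref{eq:decide}.

\textbf{Step 2: blow-up at the starting point.} Let $\lambda$ be the volume on $S_0$ and let $m=m_0$. Then $\lambda(B(x,\varrho))\le C\varrho^m$ for all $x$ and $\varrho$. Write $q^\eps=\lambda(dx)\,k^\eps(x,dy)$ and $q=\lambda(dx)\,k(x,dy)$. Let $|\cdot|_*$ be the norm dual to $\|\cdot\|_\BL$ on measures on $S_1$; this normed space is separable. Choosing a nearly optimal test function for each $x$ from a countable family shows that
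\[
\int|k^\eps(x)-k(x)|_*\,\lambda(dx)\le\|q^\eps-q\|_{(\infty)}\to0 .
\]
Every sequence $\eps\to0$ therefore has a subsequence along which, for $\lambda$-almost every $x$,
\begin{equation}\label{eq:leb}
\eps^{-m}\int\big(1+|x'-x|/\eps\big)^{-m-1}\,|k^\eps(x')-k(x)|_*\,\lambda(dx')\to0 .
\end{equation}
Indeed, the part coming from $k^\eps(x')-k(x')$ tends to zero in $L^1(\lambda)$ by Fubini's theorem. The part coming from $k(x')-k(x)$ tends to zero at each Lebesgue point of $k$, by summing over dyadic annuli. We work along such a subsequence.

Fix an interior point $x$ at which \eqref{eq:leb} holds and $k(x)\ne0$. These points have full $q_0$-measure. Given $M_0=x$, the process $\Xi_u=(M_{\eps u}-x)/\eps$, $0\le u\le T^2$, starts at $0$ and has unit diffusion coefficient. Its drift at $(u,\eta)$ is
\[
\beta^\eps(u,\eta)=\frac1{1-\eps u}\left(\frac{\eps^{-m}\int y\,J^\eps(x',y)\,q^\eps(dx',dy)}{\eps^{-m}\int J^\eps(x',y)\,q^\eps(dx',dy)}-x-\eps\eta\right),
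\]
where
\[
J^\eps(x',y)=\exp\left(-\frac{|\eta-(1-\eps u)(x'-x)/\eps-u(y-x)|^2}{2u(1-\eps u)}\right).
\]
For fixed $u>0$ and $\eta$, the $\BL$ norms in $y$ of $J^\eps$ and $yJ^\eps$ are at most $C(1+|x'-x|/\eps)^{-m-1}$. By \eqref{eq:leb}, we may replace $k^\eps(x')$ by $k(x)$ in both integrals, with error $o(1)$. The image of $\eps^{-m}\lambda$ under $x'\mapsto(x'-x)/\eps$ converges locally to Lebesgue measure on the tangent space at $x$, and has uniform polynomial growth. So both integrals converge, the denominator to a positive number.

Hence $\beta^\eps$ converges pointwise to a bounded function $\beta$, and $|\beta^\eps(u,\eta)|\le C(1+|\eta|)$. By Girsanov's theorem, the relative entropy of the diffusion with drift $\beta$ with respect to the one with drift $\beta^\eps$ is $\frac12\E\int_0^{T^2}|\beta-\beta^\eps|^2du$, with the expectation taken under the former. It tends to zero by dominated convergence. Thus the law of $\hat Y_T=x+\Xi_{T^2}/T^2$ given $M_0=x$ converges.

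\textbf{Step 3: conclusion.} Let $g$ be bounded and Lipschitz on $\R^D$. By Step 2, for each $T$ the functions $x\mapsto\E[g(\hat Y_T)|M_0=x]$ converge in $L^1(q_0)$. By \eqref{eq:decide} and $\|q^\eps_0-q_0\|_\TV\to0$, the functions $x\mapsto\E[g(M_1)|M_0=x]$ are then Cauchy in $L^1(q_0)$. So $(g(y)F_\eps q^\eps)_0$ converges in total variation. By weak convergence, its limit is $(g(y)q)_0$. This limit does not depend on the subsequence, so the convergence holds as $\eps\to0$.

The unit $\BL$ ball on $S_1$ has a finite $\alpha$-net $g_1,\dots,g_l$ in the uniform norm, consisting of Lipschitz functions. For every $\varphi$ of the first kind,
\[
\Big|\int\varphi\,d(F_\eps q^\eps-q)\Big|\le2\alpha+\sum_{j=1}^l\big\|\big(g_j(y)\,(F_\eps q^\eps-q)\big)_0\big\|_\TV ,
\]
and the sum tends to zero. Time reversal gives the same conclusion for $\varphi$ of the second kind.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
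\begin{proof}
\textbf{Sufficiency.} We show by induction that $\|q^n-s^n\|_{(\infty)}\to0$. Assume this for $n$, and put $a=F_\eps q^n$. Since $s^n$ is equivalent to $q^0$, it inherits the non-crossing or transversality hypothesis. In continuous time, Lemma~\ref{lem:strong} gives $\|a-s^n\|_{(\infty)}\to0$.

In discrete time, the same follows from Lemma~\ref{lem:resample} once $\sigma(q^n)\to0$. This is the usual upper semicontinuity of the minimum mean-square error \cite{wu}. Given $\alpha>0$, non-crossing provides a bounded continuous $\psi$ with $\int|\zeta-\psi(L_{t_j}(\zeta))|^2ds^n<\alpha$. By weak convergence, $\E|(X,Y)-\psi(Z_{t_j})|^2<\alpha$ under $q^n$ for all small $\eps$.

It remains to pass through the IPF projection. Let $i=i_n$, $v=dp_i/da_i$ and $w=dp_i/ds^n_i$. Choose a bounded Lipschitz $g$ on $S_i$ with $\int|w-g|\,ds_i^n<\alpha$. Then
\[
q^{n+1}-s^{n+1}=(v-g)a+g(a-s^n)+(g-w)s^n,
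\]
and
\[
\|(v-g)a\|_\TV=\|p_i-ga_i\|_\TV\le\alpha+\|g\|_\infty\|a_i-s_i^n\|_\TV .
\]
By \eqref{eq:norms}, $\limsup\|q^{n+1}-s^{n+1}\|_{(\infty)}\le2\alpha$. This closes the induction.

\textbf{Necessity.} Suppose $q^1\to s^1$ weakly. These measures all have second marginal $p_1$, and $dq^0_1/dp_1$ can be approximated in $L^1(p_1)$ by continuous functions. Multiplying by this density gives $F_\eps q^0\to q^0$ weakly. Hence $\E|M_1-M_0|^2\to\E|V|^2$, where $V=Y-X$ under $q^0$.

As for rectified flows \cite{liu}, we show that crossing strictly lowers this cost. Put $\gamma_t=\E|V-\E[V|L_t]|^2$, which is positive exactly when $q^0$ crosses at $t$. Since $B$ is independent of $(X,Y)$, we have $\E|V-\E[V|Z_t]|^2\ge\gamma_t$.

In continuous time, \eqref{eq:sde} and Minkowski's inequality give
\[
\|M_1-M_0\|_{L^2}\le\int_0^1\big(\E|V|^2-\gamma_t\big)^{1/2}dt+C\sqrt\eps .
\]
So $\gamma_t=0$ for almost every $t$.

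In discrete time, put $\ell_j=t_{j+1}-t_j$ and $V_j=(M_{t_{j+1}}-M_{t_j})/\ell_j$. Then
\[
\E|M_1-M_0|^2=\sum_j\ell_j\,\E|V_j|^2-\sum_{l<j}\ell_l\ell_j\,\E|V_j-V_l|^2 .
\]
The pair $(M_{t_j},V_j)$ has the law of $(Z_{t_j},V+O(\sqrt\eps))$, with the error measured in $L^2$. So the first sum tends to $\E|V|^2$. By the Markov property, for $1\le j\le N$,
\[
\E|V_j-V_{j-1}|^2\ge\E\big|V_j-\E[V_j|M_{t_j}]\big|^2\ge\gamma_{t_j}-o(1).
\]
Hence $\gamma_{t_j}=0$ for all $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:speed}}\label{app:speed}
\begin{proof}
The marginals stay correct, so $q^{n+1}=F_\eps q^n$. In discrete time, combine Lemma~\ref{lem:resample} with Proposition~\ref{prop:geo}. In continuous time, it suffices to bound one step from an arbitrary $q$ on $S_0\times S_1$. Extend $f,g$ to $\R^D$ and normalize them so that $\|f\|_\BL,\|g\|_\BL\le1$.

The bounded function $\Phi_t(z)=\E[g(M_1)|M_t=z]$ is smooth for $0<t<1$ and solves $\partial_t\Phi+b\cdot\nabla\Phi+\frac\eps2\Delta\Phi=0$. Every pair is $\kappa$-good. Summing Lemma~\ref{lem:dyadic} over dyadic intervals from $t$ to $1$, and using \eqref{eq:ends}, gives $\E|y_t-M_1|^2\le C\eps(1-t)/t$. The anchor $y_t$ is independent of $M_1$ given $M_t$, so It\^o's isometry yields
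\begin{equation}\label{eq:energy}
\int_t^1\E|\nabla\Phi_u(Z_u)|^2du=\frac1\eps\,\E|g(M_1)-\Phi_t(M_t)|^2\le\frac1\eps\,\E|g(M_1)-g(y_t)|^2\le C\,\frac{1-t}t .
\end{equation}

Given $(X,Y)$, the process $Z$ has drift $(Y-Z_t)/(1-t)$. Put $Q_t=\operatorname{Cov}(f(X),Y\,|\,Z_t)$. It\^o's formula gives, for $0<t<t'<1$,
\[
\E[f(X)\Phi_{t'}(Z_{t'})]-\E[f(X)\Phi_t(Z_t)]=\int_t^{t'}\frac{\E\langle Q_u,\nabla\Phi_u(Z_u)\rangle}{1-u}\,du .
\]
The stochastic integral has mean zero by \eqref{eq:energy}. As $t'\to1$, we have $\E|(\Phi_{t'}-g)(Z_{t'})|=\E|(\Phi_{t'}-g)(M_{t'})|\to0$, so the first term tends to $\int fg\,dq$. As $t\to0$, the second term differs by $o(1)$ from $\E[f(Z_t)\Phi_t(Z_t)]=\E[f(M_t)g(M_1)]$, so it tends to $\int fg\,dF_\eps q$.

Let $\zeta=(X,Y)$ and $\zeta'=(X',Y')$ be i.i.d.\ given $Z_u$. Then
\[
\|Q_u\|_{L^2}\le\big\||X-X'|\,|Y-Y'|\big\|_{L^2},\qquad\|L_u(\zeta)-L_u(\zeta')\|_{L^4}\le C\sqrt{\eps u(1-u)} .
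\]
Use \eqref{eq:bilip} on both factors, or use it on one and bound the other by the diameter. This gives $\|Q_u\|_{L^2}\le C\min\{\eps,\sqrt{\eps u(1-u)}\}$. By Cauchy--Schwarz and \eqref{eq:energy}, each of the intervals $[\tau,2\tau]$ and $[1-2\tau,1-\tau]$ contributes at most $C\min\{\eps,\sqrt{\eps\tau}\}$ to the integral. The sum over $\tau=\frac14,\frac18,\dots$ is at most $C\eps\log(1/\eps)$.
\end{proof}

\subsection{Proofs of the geometric statements}\label{app:geo}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
\textbf{Case $m_0+m_1\le D-2$.} For $z\in S_i$, before the rotation, let $\Sigma_i(z)$ consist of the unit tangent vectors at $z$ and the vectors $\pm(z'-z)/|z'-z|$ with $z'\in S_i\setminus\{z\}$. By compactness and the $C^1$ property, any limit of unit secants with one endpoint tending to $z$ lies in $\Sigma_i(z)$. So $(x,Uy)$ is transversal unless $\Sigma_0(x)$ meets $U\Sigma_1(y)$.

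Each $\Sigma_i(z)$ is a countable union of pieces that can be covered by $O(\varrho^{-m_i})$ caps of radius $\varrho$. Two given caps meet after a Haar rotation with probability $O(\varrho^{D-1})$. Two given pieces therefore meet with probability $O(\varrho^{D-1-m_0-m_1})$ for all small $\varrho$, that is, with probability zero. By Fubini's theorem, for almost every $U$, almost every pair is transversal. By \eqref{eq:bilip}, each $L_t$ with $0<t<1$ is injective on the relatively open set of transversal pairs, and so has a Borel inverse there. Thus $q^0$ is also non-crossing, and Theorem~\ref{thm:limit} applies.

\textbf{Case $m_0+m_1\ge D+1$.} Two subspaces of these dimensions span $\R^D$ after almost every rotation. So for almost every $U$, the two tangent spaces span $\R^D$ at almost every pair. Near such an interior pair, $L_t$ is a $C^1$ submersion. In suitable coordinates it is a projection with fibres of positive dimension. By Fubini's theorem, any Borel set on which it is injective has volume zero. Hence $q^0$ crosses at every $t\in(0,1)$, and Theorem~\ref{thm:limit} applies.
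\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geo}]
Fix a grid time $t$. Choose measurably $(\bar X,\bar Y)\in\bar S_0\times\bar S_1$ with $|\bar X-X|\le\delta$ and $|\bar Y-Y|\le\delta$. Then $Z_t=L_t(\bar X,\bar Y)+\sqrt{\eps t(1-t)}\,G+\xi$ with $|\xi|\le\delta$. By \eqref{eq:bilip}, the set $L_t(\bar S_0\times\bar S_1)$ is closed. Let $L_t(\hat X,\hat Y)$ be a point of it nearest to $Z_t$, chosen as a measurable function of $Z_t$.

Put $\eta_0=(1-t)(\hat X-\bar X)$, $\eta_1=t(\hat Y-\bar Y)$ and $R^2=|\eta_0|^2+|\eta_1|^2$. By \eqref{eq:bilip} and the nearest-point property,
\[
(1-\kappa)R^2\le|\eta_0+\eta_1|^2\le2\big\langle\sqrt{\eps t(1-t)}\,G+\xi,\ \eta_0+\eta_1\big\rangle\le2R\Big(\sqrt{\eps(\omega_0^2+\omega_1^2)}+\sqrt2\,\delta\Big).
\]
So the estimator $(\hat X,\hat Y)$ has $L^2$ error at most $C(\sqrt{\eps d}+\delta)/(1-\kappa)$. The conditional expectation does at least as well. Summing over the grid proves the first claim.

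For the second claim we use the comparison of Marcus and Pisier \cite{mp}. A $D\times D$ standard Gaussian matrix factors as $\mathbf G=U|\mathbf G|$, with $U$ Haar distributed and independent of $|\mathbf G|$. By symmetry, $\E|\mathbf G|=\alpha I_D$. A uniformly chosen singular value has second moment $D$ and fourth moment $2D^2+D$, so H\"older's inequality gives $\alpha\ge\sqrt{D/3}$. The Chevet--Gordon inequality \cite{gordon} states that, for subsets $\Sigma_0,\Sigma_1$ of the unit sphere,
\[
\E\sup_{e\in\Sigma_0,\,e'\in\Sigma_1}\langle e,\mathbf Ge'\rangle\le\E\omega_0+\E\omega_1 .
\]
By Jensen's inequality, the left side is at least $\alpha\,\E\kappa$. The right side is at most $\sqrt{2d}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plateau}]
By Proposition~\ref{prop:geo}, we may take $\sigma=C\sqrt\eps$ in Theorem~\ref{thm:main}. This proves the convergence. For compact supports, every weak limit point of $q^*_\eps$ as $\eps\to0$ is an optimal plan for the quadratic cost \cite{bgn}, so its support is monotone. The support of $\bar q$ is $S_0\times S_1$. If this set is monotone, then $\langle x-x',y-y'\rangle\ge0$ for all $x,x'\in S_0$ and $y,y'\in S_1$. Exchanging $y$ and $y'$ shows that all these inner products vanish.
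\end{proof}

\end{document}
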